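# HOW MANY STRATEGIES AND CONTROLS ARE NEEDED FOR ε-OPTIMALITY AT ALL HORIZONS IN FINITE STATE MARKOV PROCESSES WITH COMPACT CONTROL SETS

Claude

*Autonomous unpublished manuscript*

**1.** We ask how many controls, and how many stationary strategies, are needed to control a Markov chain with $s$ states nearly optimally over every planning horizon. Throughout, the control sets are compact, the transition functions are continuous, and the gains are upper semi-continuous with values in $[0,1]$. All criteria are normalized to have total weight at most one.

Fainberg [1] proved that a stationary average optimal strategy exists if every stationary strategy has one ergodic class, or if the sets of transition probabilities have finitely many extreme points. Both proofs pass to finite control sets. In the first these sets grow with the horizon, and in the second they come from subdividing a polyhedron. Without either condition there are stationary $\varepsilon$-optimal strategies [2], [3], and the finite horizon and discounted values converge [4], [5]; see [6] for the robust setting. These results give, for each individual model, a finite list of strategies that is nearly optimal for all discount factors. They do not bound its length.

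For finite control sets the discount factors fall into finitely many intervals with a common optimal strategy [7], but the estimates for the last interval depend on the denominators of the transition probabilities [8]. The error bounds for quantized control sets [9] grow with the horizon or require ergodicity. The difficulty is that an arbitrarily small change in a transition probability can change the average gain by 1.

We obtain bounds that depend on $s$ and $\varepsilon$ alone, with no assumption on the ergodic classes or on the shape of the control sets. We know of no earlier bounds of this kind, even for finite control sets.

(i) A list of $O(s^2\varepsilon^{-1}\log(s/\varepsilon))$ stationary strategies contains an $\varepsilon$-optimal one for every discount factor and for the average gain. This is best possible up to the logarithm (Section 3).

(ii) One choice of $O(s^2\varepsilon^{-4}\log^2(s/\varepsilon))$ controls in each state preserves the value to within $\varepsilon$ for all finite horizons, all discount factors and the average gain (Section 4).

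(iii) One choice of $N(s,\varepsilon)$ controls in each state does so for all non-increasing sequences of weights. Our proof gives no explicit $N(s,\varepsilon)$, and we show that it cannot be polynomial in $s$ and $1/\varepsilon$ (Section 5).

Thus every compact model is within $\varepsilon$, for all these criteria at once, of a polyhedral model of the kind treated in [1], with a number of vertices bounded in terms of $s$ and $\varepsilon$.

**2.** Let $X=\{1,\dots,s\}$. In the state $x$ a control $a$ is chosen from a non-empty compact metric space $A_x$. It yields the gain $q_x(a)\in[0,1]$, and the next state has distribution $p_x(\cdot\mid a)$. We always assume that $q_x$ is upper semi-continuous and $p_x$ is continuous. A *submodel* is obtained by replacing each $A_x$ by a non-empty finite subset.

Strategies $\pi$ may be randomized and depend on the past. A *selector* $\varphi\in A_1\times\dots\times A_s$ defines a stationary strategy, with transition matrix $P(\varphi)$ and gain vector $q(\varphi)$. Put $L(\varphi)=P(\varphi)-E$, where $E$ is the unit matrix.

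Vectors are functions on $X$, and inequalities between them hold coordinatewise. We write $\|f\|$ for the maximum norm and $\max f$ for the largest coordinate. The letter $C$ denotes absolute constants, and $0<\varepsilon\le 1/2$.

For weights $\theta_1\ge\theta_2\ge\dots\ge0$ with $\sum\theta_i\le1$, the *value* is the vector with coordinates

$$\sup_\pi \mathbf E_x^\pi\sum_{i\ge1}\theta_i\,q_{x_{i-1}}(a_i).$$

A strategy is *$\varepsilon$-optimal* if it comes within $\varepsilon$ of the value for every initial state. A submodel *loses at most $\varepsilon$* if its value does so.

The operators

$$F_cf=\max_\varphi\,\bigl(c\,q(\varphi)+P(\varphi)f\bigr),\quad c\ge0,\qquad F=F_1,$$

are monotone and commute with the addition of constants, so they do not increase distances. If $\theta_i=0$ for $i>n$, the value is $F_{\theta_1}\cdots F_{\theta_n}0$. In particular, the value for the horizon $n$ is $F^n0/n$.

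A discount factor $\beta\in[0,1)$ corresponds to $\theta_i=(1-\beta)\beta^{i-1}$. We call $t=\beta/(1-\beta)$ its *scale*, and write $w_t^\pi$ for the gain of $\pi$ and $v_t$ for the value. By the standard theory of discounted models [4],

$$w_t^\varphi=q(\varphi)+tL(\varphi)w_t^\varphi,\qquad v_t=\max_\varphi\,\bigl(q(\varphi)+tL(\varphi)v_t\bigr),\tag{1}$$

and a selector attaining the maximum is optimal. The matrix $R_t=(E-tL(\varphi))^{-1}$ is stochastic. Consequently

$$f\le q(\varphi)+tL(\varphi)f\quad\text{implies}\quad f\le w_t^\varphi .\tag{2}$$

From (1) we also have

$$w_\tau^\varphi-w_t^\varphi=(\tau-t)R_\tau L(\varphi)w_t^\varphi .\tag{3}$$

Hence $w_t^\varphi$ and $v_t$ are Lipschitz in $t$ with constant 1.

The scale $t=\infty$ stands for the average gain. Thus $w_\infty^\pi$ is the lower limit of the expected gain per step, and $v_\infty=\sup_\pi w_\infty^\pi$. The Abelian theorem gives $w_\infty^\pi\le\liminf_{t\to\infty}w_t^\pi$, and for a selector $w^\varphi_\infty=\lim_{t\to\infty} w_t^\varphi$.

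**3.** We begin with the length of the curve $v_t$. Finiteness of this length is the condition used by Mertens and Neyman [10]. We need a bound in terms of $s$.

**Lemma 1.** *For any finite scales $t_0<t_1<\dots<t_n$,*
$$\sum_i\|v_{t_i}-v_{t_{i-1}}\|\le3s^2 .$$

PROOF. Let $t<t'$ and $d=v_t-v_{t'}$, and suppose that $\max d=d(x)>0$. We claim that $v_\tau(x)\ge v_t(x)$ for all $\tau<t$.

Take $\varphi$ optimal at the scale $t$, and write $L=L(\varphi)$. By (1), $d\le tLv_t-t'Lv_{t'}$, that is,

$$(t'-t)Lv_t\le t'Ld-d=(t'-\tau)Ld-(E-\tau L)d.$$

Multiplying by $R_\tau$, we get

$$(t'-t)R_\tau Lv_t\le(t'-\tau)R_\tau Ld-d.$$

Here $R_\tau L=(R_\tau-E)/\tau$ for $\tau>0$, and $R_0L=P(\varphi)-E$. Since $d$ is largest at $x$, in both cases $(R_\tau Ld)(x)\le0$. So $(R_\tau Lv_t)(x)<0$, and (3) gives $v_\tau(x)\ge w_\tau^\varphi(x)\ge v_t(x)$, as claimed.

The vector $g_t=\min_{\tau\le t}v_\tau$ does not increase with $t$. By the claim $g_t(x)=v_t(x)$, whence

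$$\max d\le g_t(x)-g_{t'}(x)\le\sum_y\bigl(g_t(y)-g_{t'}(y)\bigr).$$

It follows that the decreases of any one coordinate of $v$ along $t_0,\dots,t_n$ add up to at most $s$. Its increases then add up to at most $s+1$. Summing over the coordinates gives $s(2s+1)\le3s^2$. ∎

**Lemma 2.** *Let $\varphi$ be optimal at a finite scale $t>0$, and let $\|v_\tau-v_t\|\le\omega$ for $t/2\le\tau\le2t$. Then*
$$\|w_\tau^\varphi-v_t\|\le6\omega\,(\tau/t-1),\qquad t\le\tau<\infty .$$

PROOF. Put $d=tR_tL(\varphi)v_t$. From (3) and the identity $R_\tau=\bigl((t/\tau)E+(1-t/\tau)R_\tau\bigr)R_t$ we obtain

$$w_\tau^\varphi-v_t=\Bigl(\frac\tau t-1\Bigr)\Bigl(\frac t\tau\,d+\Bigl(1-\frac t\tau\Bigr)R_\tau d\Bigr).\tag{4}$$

For $t/2\le\tau\le2t$ the left side is at most $\omega$. If $d(x)=\|d\|$ for some $x$, take $\tau=4t/3$. The right side is then at least $\|d\|/6$ at $x$. If $d(x)=-\|d\|$, take $\tau=t/2$, which makes it at least $\|d\|/2$ at $x$. In either case $\|d\|\le6\omega$. For $\tau\ge t$ the last factor in (4) has norm at most $\|d\|$. ∎

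Lemma 2 handles ranges of scales of bounded ratio. The main task is to cover an arbitrarily long range by one selector.

Say that the state $y$ *sustains the level $m\ge0$ at the scale $t$* if there are a selector $\psi$ and a vector $f$ with

$$f\le m,\qquad f(y)=m,\qquad f\le q(\psi)+tL(\psi)f.\tag{5}$$

By (2), $m\le1$. The last inequality reads $(1+t)f\le q(\psi)+tP(\psi)f$. Since $q\ge0$, we may replace $f$ by its positive part, and we always do so. Subtracting a constant from $f$ shows that $y$ also sustains every level in $[0,m]$.

The next lemma says that the value can nearly be obtained by moving to a state and collecting a level which that state sustains. The idea goes back to the Tauberian argument of Lehrer and Sorin [11].

**Lemma 3.** *Let $0<t<\infty$, $0\le U\le1$, and $L(\varphi)U\le\varepsilon/t$ for all $\varphi$. Suppose that $U(y)\ge m-\varepsilon$ whenever $y$ sustains $m$ at the scale $\varepsilon^2t$. Then $v_t\le U+4\varepsilon$.*

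PROOF. Write $v=v_t$, and let $y$ maximize $v-U+\varepsilon U^2$. Put

$$\kappa=1-2\varepsilon U(y)\in[0,1],\qquad \Delta=U-U(y),\qquad e=v-v(y)-\kappa\Delta .$$

The choice of $y$ means that $e\le-\varepsilon\Delta^2$. Let $m=v(y)-2\varepsilon$ and $f=m+\varepsilon^{-2}e$. Then $f\le m=f(y)$, and

$$v-\varepsilon-f=\varepsilon+\kappa\Delta-(\varepsilon^{-2}-1)e\ge\varepsilon-|\Delta|+\frac{3\Delta^2}{4\varepsilon}\ge0.$$

For a selector $\psi$ optimal at the scale $t$ we therefore have

$$q(\psi)+\varepsilon^2tL(\psi)f=v-\kappa tL(\psi)U\ge v-\varepsilon\ge f.$$

If $m\ge0$, then $y$ sustains $m$ at the scale $\varepsilon^2t$, and so $U(y)\ge v(y)-3\varepsilon$. If $m<0$, this inequality holds because $U\ge0$. By the choice of $y$, $v-U\le v(y)-U(y)+\varepsilon\le4\varepsilon$. ∎

Fix a finite $t^*>\varepsilon$. Consider the pairs $j=(y_j,m_j)$ for which $m_j$ is an integer multiple of $\varepsilon$ and $y_j$ sustains $m_j$ at some scale in $(0,t^*]$. Let $H_j$ be the largest such scale. It exists because (5) defines a closed subset of a compact set of triples $(t,\psi,f)$. Take corresponding $\psi_j$ and $f_j$, and put $D_j=H_j(m_j-f_j)$. Then

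$$0\le D_j\le H_j,\qquad D_j(y_j)=0,\qquad q(\psi_j)-L(\psi_j)D_j\ge m_j-D_j/H_j.\tag{6}$$

We call the following numbers *critical*:

- $\varepsilon$ and $t^*$;
- those of the numbers $H_j$ and $D_j(x)$ that lie in $[\varepsilon,t^*]$;
- at most $3s^2/\varepsilon$ points that cut the curve $v_t$, $\varepsilon\le t\le t^*$, into arcs of length at most $\varepsilon$ (Lemma 1).

There are at most $2s/\varepsilon$ pairs $j$, and hence at most $6s^2/\varepsilon$ critical numbers. Put $K=2s^2\varepsilon^{-3}$.

**Lemma 4.** *If $b<b'$ are consecutive critical numbers and $Kb\le b'/3$, then one selector is $8\varepsilon$-optimal at all scales $t\in[Kb,b'/3]$.*

PROOF. Call $j$ *active* if $H_j\ge b'$, and put $X_j=\{x:D_j(x)\le b\}$. Since no critical number lies strictly between $b$ and $b'$, every $j$ with $H_j>b$ is active, and $D_j\ge b'$ outside $X_j$. The pairs of level 0 are active and have $X_j=X$.

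Order the active pairs by increasing level, breaking ties arbitrarily. Let $j(x)$ be the last one with $x\in X_j$, and put $m(x)=m_{j(x)}$. Let $k(x)$ be the number of states $z$ with $j(z)\ge j(x)$.

Put $\tau=2b/\varepsilon^2\in[b,b']$. Monotone iteration starting from $m$ gives a vector $0\le U\le1$ satisfying the optimal stopping equation

$$U=\max\Bigl\{m,\ \max_\varphi P(\varphi)U-\varepsilon/\tau\Bigr\}.\tag{7}$$

Suppose that $y$ sustains some level at the scale $\varepsilon^2\tau=2b$. Rounding this level down to a multiple of $\varepsilon$ gives an active pair $j$ with $y\in X_j$, so $U(y)\ge m(y)\ge m_j$. Thus Lemma 3 applies at the scale $\tau$, and

$$v_t\le v_\tau+\varepsilon\le U+5\varepsilon,\qquad b\le t\le b'.\tag{8}$$

At a state where $U$ is largest, (7) gives $U=m$. So $U-m$ has at most $s-1$ positive values, and for some $\eta\in[0,\varepsilon-\varepsilon/s]$ it has no value in $(\eta,\eta+\varepsilon/s]$. Put

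$$S=\{x:U(x)-m(x)\le\eta\},\qquad u=\max\{U,\ m+\eta+\varepsilon/s\}.$$

Outside $S$ we have $u=U>m$. On $S$ we have $u=m+\eta+\varepsilon/s\ge U+\varepsilon/s$. Everywhere $0\le u\le3/2$.

Define a selector $\varphi$ and a vector $D$ as follows. For $x\in S$ let

$$\varphi(x)=\psi_{j(x)}(x),\qquad D(x)=D_{j(x)}(x)+b\,k(x).$$

For $x\notin S$ let $\varphi(x)$ attain the inner maximum in (7), and let $D(x)=0$. Then $0\le D\le2sb$. Fix $t\in[Kb,b'/3]$, and put $h=tu-D$ and $L=L(\varphi)$. We shall prove that

$$q(\varphi)+Lh\ge u-2\varepsilon.\tag{9}$$

Let $x\notin S$, and let $p$ be the probability of moving from $x$ into $S$ under $\varphi$. Then $(Lu)(x)\ge\varepsilon/\tau+p\varepsilon/s$ and $(LD)(x)\le2sbp$. Since $t\ge Kb$, we have $t\varepsilon/\tau\ge1$ and $t\varepsilon/s\ge2sb$. Hence $(Lh)(x)\ge1\ge u(x)$.

Let $x\in S$ and $j=j(x)$. We claim that $h(z)-h(x)\ge D_j(x)-D_j(z)$ for every $z$, or equivalently that

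$$t\bigl(u(z)-u(x)\bigr)+\bigl(D_j(z)+b\,k(x)-D(z)\bigr)\ge0.\tag{10}$$

If $z\notin X_j$, the left side is at least $b'-3t/2-2sb\ge0$. If $z\in X_j$, then $j(z)\ge j$. Hence $m(z)\ge m(x)$ and $u(z)\ge u(x)$, so the first term of (10) is non-negative. So is the second:

- if $z\notin S$, then $D(z)=0$;
- if $z\in S$ and $j(z)=j$, then $D(z)=D_j(z)+b\,k(x)$;
- if $z\in S$ and $j(z)>j$, then $k(z)\le k(x)-1$, and so $D(z)\le b\,k(x)$.

This proves (10). Averaging over $z$ and using (6), we see that the left side of (9) at $x$ is at least $m(x)-b/b'\ge u(x)-2\varepsilon$.

Thus (9) holds. Applying (2) to $f=h/t-2\varepsilon$, and then using (8), we obtain

$$w_t^\varphi\ge u-D/t-2\varepsilon\ge U-3\varepsilon\ge v_t-8\varepsilon.\qquad∎$$

**Theorem 1.** *In every model of Section 2 there are scales $0=t_0<t_1<\dots<t_M=\infty$ and selectors $\varphi_1,\dots,\varphi_M$, with*

$$M\le C\,\frac{s^2}{\varepsilon}\log\frac s\varepsilon,$$

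*such that $\varphi_i$ is $\varepsilon$-optimal at every scale in $[t_{i-1},t_i]$, and $\|v_t-v_\tau\|\le\varepsilon$ for all $t,\tau$ in this interval. In particular, $\varphi_M$ is $\varepsilon$-optimal for the average gain.*

PROOF. It suffices to prove this with $8\varepsilon$-optimal selectors. We first cover $[0,t^*]$.

On $[0,\varepsilon]$ a selector maximizing the immediate gain is $\varepsilon$-optimal. Lemma 4 covers the intervals $[Kb,b'/3]$. What remains lies in the union of the intervals $[b/3,Kb]$ with $b$ critical. It is therefore contained in at most $Cs^2\varepsilon^{-1}\log(s/\varepsilon)$ dyadic intervals $[2^k,2^{k+1}]$.

Let $\omega_k$ be the length of the curve $v_t$ over $[2^{k-1},2^{k+2}]$. Lemma 1 gives $\sum_k\omega_k\le9s^2$. Cut each of our dyadic intervals into $1+\lfloor6\omega_k/\varepsilon\rfloor$ equal parts, cut again at the critical numbers, and keep the parts inside $[\varepsilon,t^*]$. If $\varphi$ is optimal at the left end $t$ of a part, Lemma 2 gives $w_\tau^\varphi\ge v_t-\varepsilon\ge v_\tau-2\varepsilon$ throughout that part. The additional cuts number at most $60s^2/\varepsilon$.

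After removing overlaps we have a division of $[0,t^*]$ with the required properties, and the bound on the number of intervals does not involve $t^*$. Let $t^*\to\infty$ along a sequence for which this number is constant, the end points converge in $[0,\infty]$, and the selectors converge. Discard the intervals that degenerate.

For finite $t$ the vector $w_t^\varphi=R_tq(\varphi)$ is upper semi-continuous in $\varphi$. Hence both properties hold in the interior of each limiting interval, and by continuity in $t$ at its finite end points.

By Lemma 1 the limit $v=\lim_{t\to\infty}v_t$ exists. The Abelian theorem gives $v_\infty\le v$, while the last selector satisfies $w_\infty^{\varphi_M}\ge v-8\varepsilon$. Since $\varepsilon$ is arbitrary, $v_\infty=v$. Both properties therefore hold at $t=\infty$ as well. ∎

EXAMPLE 1. The order $s^2/\varepsilon$ is necessary. Let $s\ge3$, $\varepsilon\le1/4$, $k=\lfloor(s-1)/2\rfloor$ and $m=\lfloor1/(2\varepsilon)\rfloor$. The model has $k$ *sources* and $k$ *decision states*. The remaining states are absorbing with gain 0.

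Source $i$ has gain 1. At each step it is absorbed with probability $1/\ell_i$, and otherwise stays where it is. A decision state $x$ has gain 0 and controls $(i,r)$, where $1\le i\le k$ and $1\le r\le m$. Under $(i,r)$ the process leaves $x$ with probability $1/h_{irx}$. On leaving, it goes to source $i$ with probability $r/m$, and is otherwise absorbed. By (1), the stationary use of this control yields

$$\frac t{t+h_{irx}}\cdot\frac rm\cdot\frac{\ell_i}{\ell_i+t}.$$

List the $h_{irx}$ in lexicographic order of their indices, inserting $\ell_i$ after the last term with first index $i$. Give the terms of this list the values $\Lambda^2,\Lambda^4,\dots$, with $\Lambda$ large.

Let $r\ge2$ and $t=\Lambda h_{irx}$. Since $1/m\ge2\varepsilon$, an $\varepsilon$-optimal selector must use $(i,r)$ in the decision states $y\le x$, and $(i,r-1)$ in those with $y>x$. So $k^2(m-1)$ different selectors are needed.

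**4.** We turn to finite horizons. They are compared with discounted problems through the non-expansiveness of $F$, as in Neyman [12]. For finite scales $b<b'$ and $t=\alpha b+(1-\alpha)b'$, $0\le\alpha\le1$, put

$$h_t=\alpha b\,v_b+(1-\alpha)b'v_{b'},\qquad h_t^\varphi=\alpha b\,w_b^\varphi+(1-\alpha)b'w_{b'}^\varphi .$$

**Lemma 5.** *For every selector $\varphi$,*

$$q(\varphi)+L(\varphi)h_t\le\alpha v_b+(1-\alpha)v_{b'},\qquad q(\varphi)+L(\varphi)h_t^\varphi=\alpha w_b^\varphi+(1-\alpha)w_{b'}^\varphi .$$

PROOF. All the expressions are affine in $\alpha$. For $\alpha=0$ and $\alpha=1$ the relations follow from (1). ∎

The next lemma uses an estimate of the type of Crandall and Liggett [13].

**Lemma 6.** *For each horizon $n$ there are at most $k=\lceil8\varepsilon^{-2}\rceil$ selectors such that any submodel containing their controls loses at most $\varepsilon$ for this horizon.*

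PROOF. If $n\le k$, take the selectors attaining the maxima in $F^n0$. Otherwise put $t=n/k$ and $u_0=0$. For $1\le i\le k$, let $u_i$ be the value at the scale $t$ for the gains $tq_x(a)+u_{i-1}(x)$, and take an optimal selector for this problem. Then $0\le u_i\le it$, and (1) gives

$$(1+t)u_i=u_{i-1}+tFu_i .$$

The numbers $d_{i,m}=\|u_i-F^m0\|$ therefore satisfy

$$d_{0,m}\le m,\qquad d_{i,0}\le it,\qquad d_{i,m}\le\frac{d_{i-1,m}+t\,d_{i,m-1}}{1+t}.$$

By convexity their squares satisfy the last inequality too. The expression $(m-it)^2+it(1+t)$ satisfies it with equality, and by induction it bounds $d_{i,m}^2$. Hence

$$\|u_k-F^n0\|\le\sqrt{n(1+t)}\le n\sqrt{2/k}\le\varepsilon n/2 .$$

A submodel containing the chosen selectors has the same vectors $u_i$, and the same estimate holds in it. ∎

**Theorem 2.** *Every model of Section 2 has a submodel with at most $Cs^2\varepsilon^{-4}\log^2(s/\varepsilon)$ controls in each state that loses at most $\varepsilon$ for every finite horizon, for every discount factor and for the average gain.*

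PROOF. It suffices to bound the loss by $14\varepsilon$. Include the controls of the selectors $\varphi_i$ of Theorem 1. This settles the discounted and average criteria.

Suppose that the horizon $n$ satisfies

$$t_{i-1}/\varepsilon\le n\le t_i/2\tag{11}$$

for some $i$. Apply Lemma 5 with $b=t_{i-1}\le\varepsilon n$ and $b'=b+n\le t_i$. For $b\le t\le b'-1$,

$$h_{t+1}-h_t=v_b+\frac{b'}n(v_{b'}-v_b)\ge v_b-2\varepsilon,\qquad Fh_t\le h_t+v_b+\varepsilon\le h_{t+1}+3\varepsilon .$$

Consequently

$$F^n0\le F^nh_b\le h_{b'}+3\varepsilon n\le n(v_b+5\varepsilon).$$

For $\varphi=\varphi_i$ we have $\|w_b^\varphi-w_{b'}^\varphi\|\le2\varepsilon$, and the same computation gives $q(\varphi)+P(\varphi)h_t^\varphi\ge h_{t+1}^\varphi-6\varepsilon$. Since $h_b^\varphi\le\varepsilon n$, the total gain of $\varphi$ in $n$ steps is at least

$$h_{b'}^\varphi-7\varepsilon n\ge n(v_b-9\varepsilon).$$

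Thus $\varphi_i$ is $14\varepsilon$-optimal for the horizon $n$.

Every other horizon lies in one of the intervals $(t_i/2,t_i/\varepsilon)$, $0<i<M$. In each of them choose at most $C\varepsilon^{-1}\log(1/\varepsilon)$ integers so that every integer $n$ of the interval satisfies $n'\le n\le(1+\varepsilon)n'$ for a chosen $n'$. Add the controls given by Lemma 6 for each $n'$.

Both in the model and in the submodel, $0\le F^n0-F^{n'}0\le n-n'$. So the loss for the horizon $n$ is at most $2\varepsilon$. Altogether we have used at most $CM\varepsilon^{-3}\log(1/\varepsilon)$ selectors. ∎

**Corollary.** *In every model of Section 2, the horizons $n$ for which no stationary strategy is $\varepsilon$-optimal satisfy $\sum1/n\le Cs^2\varepsilon^{-1}\log^2(s/\varepsilon)$.*

Indeed, each interval $(t_i/2,t_i/\varepsilon)$ contributes at most $1+\log(2/\varepsilon)$ to the sum, and all other horizons satisfy (11). It remains to replace $\varepsilon$ by $\varepsilon/14$.

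**5.** General non-increasing weights may be spread over arbitrarily many scales, so errors made scale by scale cannot simply be added. We shall instead use Theorem 1 to compare the rates at which the values of a model and of a submodel grow.

**Theorem 3.** *For all $s$ and $\varepsilon$ there is a number $N(s,\varepsilon)$ with the following property. Every model of Section 2 with $s$ states has a submodel with at most $N(s,\varepsilon)$ controls in each state that loses at most $\varepsilon$ for all weights $\theta_1\ge\theta_2\ge\dots\ge0$ with $\sum\theta_i\le1$.*

PROOF. It suffices to bound the loss by $2\varepsilon$. By truncation we need only consider weights with finitely many non-zero terms. A tilde will mark quantities that refer to a submodel.

A *test* is a triple $(\delta,u,\rho)$, where $\delta$ and $\rho$ are positive rationals and $u$ is a rational vector. For each test apply Theorem 1 to the gains $\delta q_x(a)+u(x)$, rescaled to $[0,1]$, so that the accuracy in the original units is $\rho$. We obtain selectors and scales $0=t_0\le\dots\le t_M=\infty$. By repeating the scale 0 we may assume that $M$ depends only on $s$ and the test.

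Enumerate the tests. Let $B^n$ be the submodel formed by the controls of the selectors belonging to the first $n$ tests. Its size is bounded in terms of $s$ and $n$. We shall prove the following assertion.

(∗) *There is $n=n(s,\varepsilon)$ such that, in every model, $B^n$ loses at most $\varepsilon$ whenever $\theta_1\le1/n$.*

To deduce the theorem, add to $B^n$ the controls of an $(\varepsilon/n)$-net, in the $\ell_1$ norm, of each set $\{(q_x(a),p_x(\cdot\mid a)):a\in A_x\}\subset[0,1]^{s+1}$. The size of such a net is bounded in terms of $s$, $n$ and $\varepsilon$. Now $F_cf\le\tilde F_cf+\varepsilon/n$ for $c\le1$ and $0\le f\le1$. Fewer than $n$ weights exceed $1/n$, and they come first. They therefore add at most $\varepsilon$ to the loss.

Suppose that (∗) is false. For each $n$ take a model and weights for which it fails. Write the positive weights in reverse order as $c_1\le\dots\le c_k\le1/n$, and put $\mu_i=c_1+\dots+c_i$ and $\mu_0=0$. Define

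$$G^n(\mu_i)=F_{c_i}\cdots F_{c_1}0,\qquad \tilde G^n(\mu_i)=\tilde F_{c_i}\cdots\tilde F_{c_1}0 .$$

Interpolate linearly, and keep both functions constant on $[\mu_k,1]$.

The inequality $\|F_cf-F_{c'}f'\|\le|c-c'|+\|f-f'\|$ shows by induction that $\|G^n(\mu_i)-G^n(\mu_{i-1})\|\le c_i$. So $G^n$, and likewise $\tilde G^n$, is Lipschitz with constant 1. Along a subsequence these functions converge uniformly to $G$ and $\tilde G$, and the total weights converge to some $\bar\mu$. The Lipschitz function

$$\gamma(\mu)=\max\bigl(G(\mu)-\tilde G(\mu)\bigr)$$

has $\gamma(0)=0$ and $\gamma(\bar\mu)\ge\varepsilon$. We shall reach a contradiction by showing that $\dot\gamma\le0$ almost everywhere on $(0,\bar\mu)$.

Put $c^n(\mu)=c_i$ on $[\mu_{i-1},\mu_i)$, and $c^n(\mu)=c_k$ on $[\mu_k,1]$. For each test and each of its scales $t_l^n$ in the $n$-th model, the function $t_l^nc^n(\mu)/\delta$ is non-decreasing, with values in $[0,\infty]$. By Helly's theorem and a diagonal argument we may assume that all these countably many functions converge pointwise. Denote the limits belonging to a given test by $g_0\le\dots\le g_M$. Then $g_0=0$ and $g_M=\infty$.

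Call $\mu\in(0,\bar\mu)$ *regular* if the following hold:

- $G$, $\tilde G$ and $\gamma$ are differentiable at $\mu$;
- for every test, each $g_l$ is continuous at $\mu$ as a map into $[0,\infty]$;
- for every test, each $g_l$ that vanishes at $\mu$ vanishes in a neighbourhood of $\mu$.

Almost every point is regular. Fix a regular $\mu$. Let $J_\delta^n(u)$ be the value of the $n$-th model for the gains $\delta q_x(a)+u(x)$ at the scale $\tau_n=\delta/c^n(\mu)$. The maps $J_\delta^n$ are monotone, commute with the addition of constants, and satisfy $\|J^n_\delta(0)\|\le\delta$. Along a further subsequence they converge, for all rational $\delta>0$, to maps $J_\delta$ with the same properties. From here on, $G$, $\tilde G$ and their derivatives are evaluated at $\mu$ unless another argument is shown.

**Lemma 7.** *Let $\delta>0$ be rational, let $u$ be any vector, and put $z=J_\delta(u)$. At some state where $G-z$ is largest, $\delta\dot G\le z-u$. At some state where $z-\tilde G$ is largest, $\delta\dot{\tilde G}\ge z-u$.*

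PROOF. Since $X$ is finite, both assertions survive passage to a limit in $u$. So let $u$ be rational, and take a test $(\delta,u,\rho)$. In this proof $v_t$, $w_t^\varphi$, $h_t$ and $h_t^\varphi$ refer to the $n$-th model with the gains $r(\varphi)=\delta q(\varphi)+u$. Thus $v_{\tau_n}\to z$.

Let $\varphi^n$ be the selector of the test for an interval containing $\tau_n$. For large $n$ it belongs to $B^n$. Along a subsequence $w_{\tau_n}^{\varphi^n}\to\tilde z$, where $\|\tilde z-z\|\le\rho$.

For small $\eta>0$ consider the steps $i$ with $[\mu_{i-1},\mu_i]\subset[\mu,\mu+\eta]$. We shall find vectors $y_i$ and $\tilde y_i$ such that, for large $n$,

$$F_{c_i}y_i\le y_i+\frac{c_i}\delta(z-u+3\rho),\qquad \tilde F_{c_i}\tilde y_i\ge\tilde y_i+\frac{c_i}\delta(z-u-3\rho).\tag{12}$$

Moreover, as $n\to\infty$, we shall have $y_i\to z$ and $\tilde y_i\to\tilde z$ uniformly in $i$, and the variations $\sum\|y_{i+1}-y_i\|$ and $\sum\|\tilde y_{i+1}-\tilde y_i\|$ will tend to 0.

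Put $t=\delta/c_i$, so that $\delta/c^n(\mu+\eta)\le t\le\tau_n$. For (12) it is enough that

$$r(\varphi)+tL(\varphi)y_i\le z+3\rho\ \text{ for all }\varphi,\qquad r(\varphi^n)+tL(\varphi^n)\tilde y_i\ge z-3\rho.\tag{13}$$

There are two cases.

*Some $g_l(\mu)$ is positive and finite.* Then $c^n(\mu+\eta)/c^n(\mu)\to g_l(\mu+\eta)/g_l(\mu)$. For small $\eta$ and large $n$, the ratio $\alpha=t/\tau_n$ is therefore as close to 1 as we wish. Take $y_i=v_{\tau_n}$ and $\tilde y_i=w_{\tau_n}^{\varphi^n}$ for all $i$. The gains $r$ are bounded, so (13) follows from (1) and the identity

$$r+tLy=\alpha(r+\tau_nLy)+(1-\alpha)r .$$

*Every $g_l(\mu)$ is $0$ or $\infty$.* Choose $l$ with $g_{l-1}(\mu)=0$ and $g_l(\mu)=\infty$, and put $b=t_{l-1}^n$. For large $n$ we have $b<\tau_n<t_l^n$. For small $\eta$ we have $g_{l-1}(\mu+\eta)=0$, so $b/t\to0$ uniformly in $i$.

Apply Lemma 5 on $[b,\tau_n]$, and take $y_i=h_t/t$ and $\tilde y_i=h_t^{\varphi^n}/t$. By Theorem 1 the first expression in (13) is at most $v_{\tau_n}+\rho$, and the second is at least $v_{\tau_n}-2\rho$. This gives (13) for large $n$. Furthermore,

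$$\frac{h_t}t=v_{\tau_n}+\frac{b(\tau_n-t)}{t(\tau_n-b)}\,(v_b-v_{\tau_n}).$$

The coefficient here is monotone in $t$ and lies between 0 and $b/t$. The same formula holds for $h_t^{\varphi^n}/t$ with $w^{\varphi^n}$ in place of $v$. So the convergence and the bounds on the variations hold in this case too.

Let $Y$ be the set of states where $G(\mu)-z$ is largest, and let $x$ maximize $z-u$ on $Y$. For small $\eta$ and large $n$, the maximum of $G^n(\mu_i)-y_i$ is attained in $Y$. Also

$$G^n(\mu_i)\le F_{c_i}y_i+\max\bigl(G^n(\mu_{i-1})-y_i\bigr).$$

Together with (12) this yields

$$\max\bigl(G^n(\mu_i)-y_i\bigr)-\max\bigl(G^n(\mu_{i-1})-y_i\bigr)\le\frac{c_i}\delta\bigl(z(x)-u(x)+3\rho\bigr).$$

Sum over $i$ and let $n\to\infty$. The steps $c_i$ and the variation of the $y_i$ tend to 0, so

$$\max\bigl(G(\mu+\eta)-z\bigr)-\max\bigl(G(\mu)-z\bigr)\le\frac\eta\delta\bigl(z(x)-u(x)+3\rho\bigr).$$

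Since $x\in Y$, the left side is at least the increment of the coordinate $x$ of $G$. Letting $\eta\to0$ gives $\delta\dot G\le z-u+3\rho$ at $x$.

In the same way, the second inequality of (12) gives a state where $\tilde z-\tilde G$ is largest and $\delta\dot{\tilde G}\ge z-u-3\rho$. Finally let $\rho\to0$ along a sequence for which the two states found do not change. Then $\tilde z\to z$, and both assertions follow. ∎

We return to Theorem 3. Take $u=G-\delta\dot G$ in the first assertion of Lemma 7. It says that $G\le z$ at a state where $G-z$ is largest, and hence at every state. Use the second assertion in the same way with $u=\tilde G-\delta\dot{\tilde G}$. We obtain

$$G\le J_\delta(G-\delta\dot G),\qquad \tilde G\ge J_\delta(\tilde G-\delta\dot{\tilde G}).$$

As $J_\delta$ is monotone and commutes with the addition of constants,

$$\gamma(\mu)\le\max\bigl(G-\tilde G-\delta(\dot G-\dot{\tilde G})\bigr).\tag{14}$$

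For small $\delta$ this maximum is attained at a state where $G-\tilde G=\gamma(\mu)$. The corresponding coordinate of $G-\tilde G$ touches $\gamma$ from below at $\mu$, so its derivative equals $\dot\gamma(\mu)$. Thus (14) reads $\gamma(\mu)\le\gamma(\mu)-\delta\dot\gamma(\mu)$.

We conclude that $\dot\gamma\le0$ at every regular point, which contradicts $\gamma(0)=0$ and $\gamma(\bar\mu)\ge\varepsilon$. This proves (∗) and the theorem. ∎

EXAMPLE 2. Take $2k$ sources as in Example 1, with $\ell_j=\Lambda^{2j}$. Add an absorbing state and an initial state, both with gain 0. The controls of the initial state are the sets $I\subset\{1,\dots,k\}$ with $\lfloor k/2\rfloor$ elements. Put $j_i(I)=2i$ for $i\in I$, and $j_i(I)=2i-1$ otherwise. The control $I$ leads to each of the sources $j_1(I),\dots,j_k(I)$ with probability $1/k$.

Let $\theta^I$ be the mean of the $k$ sequences of discount weights with scales $\Lambda^{2j_i(I)-1}$. As $\Lambda\to\infty$, the gain of the control $I'$ for the weights $\theta^I$ tends to

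$$k^{-2}\,\#\{(i,i'):j_{i'}(I')\ge j_i(I)\}=k^{-2}\Bigl(\frac{k(k+1)}2-|I\setminus I'|\Bigr).$$

For large $\Lambda$, a submodel that omits $I$ therefore loses more than $1/(2k^2)$. Hence

$$N\Bigl(2k+2,\frac1{2k^2}\Bigr)\ge\binom k{\lfloor k/2\rfloor},$$

and the polynomial bound of Theorem 2 does not extend to all non-increasing weights.

REMARK. Theorems 2 and 3 have no analogue for general zero-sum stochastic games with compact control sets, even if the finite sets may be of any size. The discounted values of a finite game converge as $\beta\to1$ [14], and so does any uniform limit of such values. Vigeral [15] has constructed a compact game with four states whose discounted values do not converge.

## REFERENCES

[1] E. A. FAINBERG, *On controlled finite state Markov processes with compact control sets*, Theory Prob. Applications, 20 (1975).

[2] R. YA. CHITASHVILI, *A controlled finite Markov chain with an arbitrary set of decisions*, Theory Prob. Applications, 20 (1975), pp. 839–847.

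[3] E. A. FAINBERG, *The existence of a stationary ε-optimal policy for a finite Markov chain*, Theory Prob. Applications, 23 (1978), pp. 297–313.

[4] E. B. DYNKIN AND A. A. YUSHKEVICH, *Controlled Markov Processes*, Springer, New York, 1979.

[5] J. RENAULT, *General limit value in dynamic programming*, arXiv:1301.0451.

[6] J. GRAND-CLÉMENT, M. PETRIK AND N. VIEILLE, *Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality*, arXiv:2312.03618.

[7] R. D. SMALLWOOD, *Optimum policy regions for Markov processes with discounting*, Oper. Res., 14 (1966), pp. 658–669.

[8] X. ALLAMIGEON, S. GAUBERT, J. GRAND-CLÉMENT AND R. KATZ, *Sharper bounds on the thresholds for sensitive and Blackwell optimality*, arXiv:2610.10295.

[9] N. SALDI, T. LINDER AND S. YÜKSEL, *Finite Approximations in Discrete-Time Stochastic Control*, Birkhäuser, Cham, 2018.

[10] J.-F. MERTENS AND A. NEYMAN, *Stochastic games*, Internat. J. Game Theory, 10 (1981), pp. 53–66.

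[11] E. LEHRER AND S. SORIN, *A uniform Tauberian theorem in dynamic programming*, Math. Oper. Res., 17 (1992), pp. 303–307.

[12] A. NEYMAN, *Stochastic games and nonexpansive maps*, in Stochastic Games and Applications, Kluwer, Dordrecht, 2003, pp. 397–415.

[13] M. G. CRANDALL AND T. M. LIGGETT, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math., 93 (1971), pp. 265–298.

[14] T. BEWLEY AND E. KOHLBERG, *The asymptotic theory of stochastic games*, Math. Oper. Res., 1 (1976), pp. 197–208.

[15] G. VIGERAL, *A zero-sum stochastic game with compact action sets and no asymptotic value*, Dyn. Games Appl., 3 (2013), pp. 172–186.
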